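\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{thmtools,thm-restate}
\usepackage[round]{natbib}
\usepackage{hyperref}

\declaretheorem{theorem}
\declaretheorem{corollary}
\declaretheorem{assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\risk}{\mathcal{R}}
\newcommand{\x}{\boldsymbol{x}}
\newcommand{\y}{\boldsymbol{y}}
\newcommand{\z}{\boldsymbol{z}}
\newcommand{\bt}{\boldsymbol{t}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bd}{\boldsymbol{d}}
\newcommand{\be}{\boldsymbol{e}}
\newcommand{\noise}{\boldsymbol{\varepsilon}}
\newcommand{\bomega}{\boldsymbol{\omega}}
\newcommand{\nin}{\boldsymbol{\eta}}
\newcommand{\nout}{\boldsymbol{\xi}}
\newcommand{\A}{\boldsymbol{A}}
\newcommand{\M}{\boldsymbol{M}}
\newcommand{\Q}{\boldsymbol{Q}}
\newcommand{\Id}{\boldsymbol{I}}
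\newcommand{\tg}{\boldsymbol{T}_g}

\title{Revealing the Transformation: A short proof that\\
equivariant splitting learns the MMSE estimator}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Equivariant splitting trains a reconstruction network on measurements from one
incomplete operator, with no reference images. Sechaud et al.\ proved that, for
an invariant image distribution and under a rank condition, its minimizer is the
minimum mean squared error (MMSE) estimator. Their proof converts the loss into a
matrix-weighted supervised loss, which is then minimized with pseudo-inverses. We
give a proof that needs neither step. It rests on one observation: the MMSE
estimator predicts the measurements as well as any predictor that is also told
which transformation was drawn. The same few lines apply to every Bregman loss
and to the noisy version of the method.
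\end{abstract}

\section{Introduction}

A linear inverse problem asks for an image $\x\in\R^n$ given measurements
\begin{equation}
  \y=\A\x+\noise,
\end{equation}
with $\A\in\R^{m\times n}$ known and $\noise$ a noise vector. When $\A$ has a
nullspace, fitting the measurements leaves part of the image undetermined, so a
method that learns without reference images needs some further information.

Equivariant splitting (ES), due to \citet{sechaud26}, takes this information from
a group of symmetries of the image distribution. It composes $\A$ with a random
transformation, hides some of the measurements, and trains a network to predict
all of them from those that remain. The main theorem of that paper says that,
under a rank condition, this training has the same solution as supervised
training.

The original proof first averages over the transformation and then solves the
weighted problem that results. We reverse the order. While the transformation is
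known, the loss is an ordinary mean squared error and its minimizer can be read
off. The average is taken only in the last line.

This note offers two things:
\begin{enumerate}
  \item A one-paragraph proof of Theorem~1 of \citet{sechaud26}, with no
  weighted loss, auxiliary lemma, matrix square root or pseudo-inverse. Its only
  fact about minimization is that the conditional mean is the MMSE predictor,
  which is already needed to identify the supervised solution.
  \item The description of all minimizers and the noisy case by the same
  argument, and an extension to losses that are not quadratic.
\end{enumerate}

\section{Related work}

\textbf{Measurement splitting}\quad
\citet{millard23} justified the splitting method of \citet{yaman20} for random
masks; their Claim~2 is a diagonal counterpart of equation~\eqref{eq:Q} below.
The closest predecessor of the ES theorem is Theorem~4.1 of \citet{daras23},
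which treats general random operators under the same kind of rank condition. Its
argument, as we recall it, expands the loss around the conditional mean, checks
that the cross term vanishes, and writes the remainder as a quadratic form. More
recently, \citet{xu26} expressed the risk of mask splitting as a weighted
supervised risk for all entrywise losses. \citet{tachella26} survey the area,
including ES.

\textbf{Learning from invariance}\quad
The idea that an invariant distribution turns one operator into a family of
virtual operators comes from equivariant imaging \citep{chen21}. The change of
variable that opens our proof is this idea, in the form used by
\citet{sechaud26}. \citet{walder26} use invariance with a fixed supervision set,
and they too average over the group before minimizing.

\textbf{Conditional means}\quad
That least-squares training sees its target only through a conditional mean is
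the principle of Noise2Noise \citep{lehtinen18}. Bounding a risk by giving the
estimator extra information is the standard genie argument of estimation theory.
Our proof combines these two known ideas.

\section{Background}\label{sec:background}

Let $\bt$ be a square-integrable random vector and $s$ any random variable. Among
measurable functions $h$,
\begin{equation}\label{eq:mmse}
  \E\|h(s)-\bt\|^2\ \text{ is minimal}
  \quad\Longleftrightarrow\quad
  h(s)=\E\{\bt\mid s\}\ \text{ almost surely (a.s.).}
\end{equation}
This is the textbook description of conditional expectation as an orthogonal
projection \citep[Section~8.2]{klenke08}.

\subsection{Equivariant splitting}

The image $\x$ has law $p$, with $\E\|\x\|^2<\infty$. Let $\{\tg\}_{g\in\G}$ be a
group of invertible $n\times n$ matrices. Independently of $\x$, draw a
transformation $g$ and a matrix $\M\in\R^{m_1\times m}$ that selects $m_1$ of the
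$m$ measurements. The joint law of $(g,\M)$ is arbitrary. Put
\begin{equation}
  \A_g=\A\tg,\qquad \A_1=\M\A_g,\qquad \y_1=\M\y .
\end{equation}
For a measurable reconstruction function $f$, the expected ES loss is
\begin{equation}\label{eq:risk}
  \risk(f)=\E\,\|\A_g f(\y_1,\A_1)-\y\|^2\in[0,\infty].
\end{equation}
The rank condition concerns the matrix
\begin{equation}
  \Q_{\A_1}=\E\{\A_g^\top\A_g\mid\A_1\}.
\end{equation}
As in the original statement, this expectation is taken to exist. It always does
when the group is finite or the transformations are orthogonal.

\subsection{Supervised learning}

Supervised training with the operators $\A_1$ minimizes
$\E\|f(\A_1\x,\A_1)-\x\|^2$. By \eqref{eq:mmse}, its solution is the MMSE
estimator $\mu$ defined by
\begin{equation}\label{eq:mu}
  \mu(\A_1\x,\A_1)=\E\{\x\mid\A_1\x,\A_1\},
  \qquad \x\sim p\ \text{ independent of }\A_1 .
\end{equation}
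\citet{sechaud26} write $\E_{\x\mid\y_1,\A_1}\{\x\}$ for $\mu(\y_1,\A_1)$.

\section{Method}\label{sec:method}

We use the invariance hypothesis of ES, stated for laws so that no density is
required.

\begin{assumption}\label{ass:inv}
For every fixed $g\in\G$, the image $\tg\x$ has law $p$.
\end{assumption}

The original hypothesis, that a density satisfies $p(\tg\x)=p(\x)$, implies this
one, because integrating it gives $|\det\tg|=1$.
Section~\ref{sec:opt} states the theorem and its consequences, and
Section~\ref{sec:compare} compares the argument with earlier ones. The proofs are
in Appendix~\ref{sec:proofs}.

\subsection{Optimality of the loss}\label{sec:opt}

\paragraph{Noiseless measurements}
The last sentence of the following statement is Theorem~1 of \citet{sechaud26}.

\begin{restatable}{theorem}{thmMain}\label{thm:main}
Let $\y=\A\x$ and let Assumption~\ref{ass:inv} hold. Then $\mu$ minimizes
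$\risk$, and every minimizer $f$ satisfies
\begin{equation}\label{eq:Q}
  \Q_{\A_1}f(\y_1,\A_1)=\Q_{\A_1}\mu(\y_1,\A_1)\quad\text{a.s.}
\end{equation}
In particular, $f(\y_1,\A_1)=\mu(\y_1,\A_1)$ a.s.\ on the splits $\A_1$ for which
$\Q_{\A_1}$ has full rank.
\end{restatable}

The idea is to compare $f$ with a genie that must predict $\y$ and is told $g$ as
well as $(\y_1,\A_1)$. By invariance, the genie's unique best prediction is
$\A_g\mu(\y_1,\A_1)$. The choice $f=\mu$ makes this very prediction, so every
minimizer must make it too.

Equation~\eqref{eq:Q} needs no rank condition. It also gives the description of
all minimizers found in the original proof, and the test-time formula in
Proposition~1 of \citet{sechaud26}.

\begin{restatable}{corollary}{corAll}\label{cor:all}
In the setting of Theorem~\ref{thm:main}, the minimizers of $\risk$ are exactly
the solutions $f$ of \eqref{eq:Q}. If $\bar\Q=\E\{\Q_{\A_1}\}$ is finite and
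invertible, each of them satisfies
\[
  \E\{\bar\Q^{-1}\Q_{\A_1}f(\y_1,\A_1)\mid\y\}
  =\E\{\bar\Q^{-1}\Q_{\A_1}\mu(\y_1,\A_1)\mid\y\}\quad\text{a.s.}
\]
\end{restatable}

\paragraph{Noisy measurements}
Let $\y=\A\x+\noise$ with $\noise\sim\mathcal N(\boldsymbol 0,\sigma^2\Id_m)$,
and let $\bomega\sim\mathcal N(\boldsymbol 0,\sigma^2\Id_{m_1})$, both independent
of everything else. For $\alpha>0$, the noisy version of ES recorrupts the data as
in \citet{pang21}. Its expected loss is
\begin{equation}\label{eq:noisy}
  \E\,\|\A_g f(\tilde\y_1,\A_1)-\bt\|^2,\qquad
  \tilde\y_1=\y_1+\alpha\bomega,\qquad \bt=\y-\M^\top\bomega/\alpha .
\end{equation}

\begin{restatable}{corollary}{corNoisy}\label{cor:noisy}
Under Assumption~\ref{ass:inv}, the conclusions of Theorem~\ref{thm:main} hold
for the loss \eqref{eq:noisy}, with $\tilde\y_1$ in place of $\y_1$ and with
$\mu$ the MMSE estimator for white Gaussian noise of variance
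$(1+\alpha^2)\sigma^2$.
\end{restatable}

\subsection{Comparison with earlier proofs}\label{sec:compare}

The original proof and ours both use the change of variable $\z=\tg^{-1}\x$ and
the fact \eqref{eq:mmse}. The original has two further stages. It rewrites
$\risk(f)$ as $\E\{(f-\z)^\top\Q_{\A_1}(f-\z)\}$. It then invokes a lemma that
describes, through pseudo-inverses, the minimizers of a squared error weighted by
a fixed matrix; this has to be applied split by split, to a square root of
$\Q_{\A_1}$. Both stages disappear here, because \eqref{eq:mmse} applies to the
loss \eqref{eq:risk} as it is written.

Expanding the loss around $\mu$ rests on the same orthogonality as
\eqref{eq:mmse}, but derives it again in the presence of a random weight, with a
cross term and a quadratic remainder to evaluate. Our proof never computes the
value of the loss. For that reason it also covers losses that are not quadratic
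forms. For a strictly convex differentiable $\phi:\R^m\to\R$, the Bregman
divergence is
$D_\phi(\bt,\bu)=\phi(\bt)-\phi(\bu)-\nabla\phi(\bu)^\top(\bt-\bu)$.

\begin{restatable}{corollary}{corBregman}\label{cor:bregman}
If $\E|\phi(\y)|<\infty$, then Theorem~\ref{thm:main} holds with $\risk(f)$
replaced by $\E\,D_\phi\big(\y,\A_g f(\y_1,\A_1)\big)$.
\end{restatable}

\section{Example}

The original theorem assumes full rank ``for some split'', and its proof gives
the conclusion at that split, as does Theorem~\ref{thm:main}. The conclusion
cannot be extended to the other splits.

Take $\x\sim\mathcal N(\boldsymbol 0,\Id_3)$ and let $\A$ have rows $\be_1^\top$
and $\be_2^\top$. Let $\tg$ be the identity or the exchange of the last two
coordinates, with equal probabilities. Independently, let $\M$ keep one of the two
rows uniformly at random. The split $\A_1=\be_1^\top$ is compatible with both
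transformations, and $\A_1=\be_2^\top$ only with the identity, so
\[
  \Q_{\be_1^\top}=\operatorname{diag}(1,\tfrac12,\tfrac12),\qquad
  \Q_{\be_2^\top}=\operatorname{diag}(1,1,0).
\]
At the first split every minimizer equals $\mu$ a.s. At the second, which has
probability $1/4$, adding $\be_3$ to the output leaves the loss unchanged.

\section{Conclusion}

The optimality of equivariant splitting comes down to one conditional mean: given
the network input and the transformation, the measurements have mean $\A_g\mu$.
This makes $\mu$ optimal for all virtual operators at once. The rank condition
serves only to recover $\mu$ from the vectors $\A_g\mu$.

\appendix

\section{Proofs}\label{sec:proofs}

Each statement is repeated above its proof.

\thmMain*

\begin{proof}
Set $\z=\tg^{-1}\x$, so that $\y=\A_g\z$ and $\y_1=\A_1\z$. By
Assumption~\ref{ass:inv}, $\z$ has law $p$ whatever the value of $(g,\M)$, and is
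therefore independent of $(g,\A_1)$. Hence $g$ is independent of $(\z,\y_1)$ given
$\A_1$, and by \eqref{eq:mu}
\begin{equation}\label{eq:key}
  \E\{\y\mid\y_1,\A_1,g\}=\A_g\,\E\{\z\mid\y_1,\A_1\}=\A_g\,\mu(\y_1,\A_1).
\end{equation}
Now $\risk(f)$ is the mean squared error of $\A_g f(\y_1,\A_1)$ as a predictor of
$\y$ from $(\y_1,\A_1,g)$, and $f=\mu$ gives the conditional mean
\eqref{eq:key}. So by \eqref{eq:mmse}, $\mu$ is a minimizer, and $f$ is one if and
only if
\begin{equation}\label{eq:agree}
  \A_g f(\y_1,\A_1)=\A_g\,\mu(\y_1,\A_1)\quad\text{a.s.}
\end{equation}
Multiply by $\A_g^\top$ and average over $g$ given $(\y_1,\A_1)$. This conditional
law is that of $g$ given $\A_1$, so the result is \eqref{eq:Q}. Where $\Q_{\A_1}$
has full rank, cancel it.
\end{proof}

\corAll*

\begin{proof}
Suppose that \eqref{eq:Q} holds and put $\bd=f(\y_1,\A_1)-\mu(\y_1,\A_1)$. Then
$\E\{\|\A_g\bd\|^2\mid\y_1,\A_1\}=\bd^\top\Q_{\A_1}\bd=0$ a.s., which gives
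\eqref{eq:agree}, so $f$ is a minimizer. For the second claim, multiply
\eqref{eq:Q} by $\bar\Q^{-1}$ and take the conditional expectation given $\y$.
\end{proof}

\corNoisy*

\begin{proof}
With $\z=\tg^{-1}\x$ we have $\tilde\y_1=\A_1\z+\nin$ and $\bt=\A_g\z+\nout$,
where $\nin=\M\noise+\alpha\bomega$ and $\nout=\noise-\M^\top\bomega/\alpha$.
Given $(\z,g,\M)$, the vectors $\nin$ and $\nout$ are jointly Gaussian and
centered, with cross-covariance $\sigma^2\M-\sigma^2\M=\boldsymbol 0$. Thus
$\E\{\nout\mid\z,g,\M,\nin\}=\boldsymbol 0$. The conditional covariance of $\nin$
is always $(1+\alpha^2)\sigma^2\Id_{m_1}$, so $\z$, $\nin$ and $(g,\M)$ are
independent. Hence $g$ is independent of $(\z,\tilde\y_1)$ given $\A_1$, and
\[
  \E\{\bt\mid\tilde\y_1,\A_1,g\}=\A_g\,\mu(\tilde\y_1,\A_1).
\]
This replaces \eqref{eq:key}, and the rest of the proof of Theorem~\ref{thm:main}
is unchanged.
\end{proof}

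\corBregman*

\begin{proof}
Theorem~1 of \citet{banerjee05} states that if $\phi$ is strictly convex and
differentiable, and $\bt$ and $\phi(\bt)$ are integrable, then $\E\{\bt\mid s\}$
is the a.s.\ unique minimizer of $\E\,D_\phi(\bt,h(s))$ among measurable
functions $h(s)$. Use this in place of \eqref{eq:mmse} in the proof of
Theorem~\ref{thm:main}.
\end{proof}

\end{document}
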